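\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{keylemma}[theorem]{Key Lemma}

\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\poly}{poly}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\matA{\mathbf{A}}
\newcommand\matH{\mathbf{H}}
\newcommand\matK{\mathbf{K}}
\newcommand\matQ{\mathbf{Q}}
\newcommand\matU{\mathbf{U}}
\newcommand\matV{\mathbf{V}}
\newcommand\matY{\mathbf{Y}}
\newcommand\matVbar{\overline{\mathbf{V}}}
\newcommand\matAtilde{\widetilde{\mathbf{A}}}
\newcommand\vecq{\mathbf{q}}
\newcommand\veck{\mathbf{k}}

\title{A Short Proof of Tight I/O Bounds for Approximate Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

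\begin{document}

\maketitle

\begin{abstract}
We study how many transfers between slow memory and a fast memory of size $M$ are needed to run the approximate attention algorithm of Alman and Song. Papp, Sobczyk and Zouzias recently bounded this cost by treating four parameter regimes separately. We derive all four of their theorems from a single formula: for context length $n$, feature dimension $d$, polynomial degree $g$ and $r=\binom{d+g}{g}\le n$, the optimal cost is
\[ \Theta\Big(nd+\frac{nrd}{M}\cdot\min\big\{d,\ \sqrt{M},\ gM^{1/(g+1)}\big\}\Big). \]
The proof is self-contained, and consists of one tiling loop and one counting argument. It also closes the gaps left in two of the regimes, and does not need the earlier condition $d\ge 5g$.
\end{abstract}

\section{Introduction}

Attention~\cite{vaswani} is the central operation of large language models. It maps query, key and value matrices $\matQ,\matK,\matV\in\mathbb{R}^{n\times d}$ to
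\[ \matA=\softmax\big(\matQ\matK^\top/\sqrt d\big)\,\matV , \]
where the softmax exponentiates every entry and then scales every row to sum to $1$. A direct evaluation takes time quadratic in $n$. For inputs with small entries, Alman and Song~\cite{AS} approximate $\matA$ in almost-linear time, by replacing the exponential with a polynomial of low degree $g$.

Running time also depends on the \emph{I/O cost}, which is the number of values moved between a fast memory of size $M$ and an unbounded slow memory. FlashAttention~\cite{flash} evaluates $\matA$ at I/O cost $O(n^2d^2/M)$, and Saha and Ye~\cite{SY} showed that this is optimal for the standard algorithm when $d^2\le M\le nd$. Papp, Sobczyk and Zouzias~\cite{PSZ} then analyzed the Alman--Song algorithm, and found that its I/O cost is almost linear in $n$. Their upper and lower bounds are split into four regimes, and they match in two of these.

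In this paper we show that the proofs become shorter when the regimes are not separated. The same simplification makes the bounds match everywhere.

\subsection{Contributions}

Let $r=\binom{d+g}{g}$ be the number of monomials of degree at most $g$ in $d$ variables, and let $\OPT$ be the optimal I/O cost of the Alman--Song algorithm, as defined in Section~\ref{sec:model}. Throughout, we write
\[ \mu=M^{\frac{1}{g+1}} \qquad\text{and}\qquad W=\min\big\{d,\ \sqrt M,\ g\mu\big\}. \]

\begin{theorem}\label{th:main}
For all $d,g\ge1$, $M\ge 3$ and $n\ge r$, we have
\[ \OPT=\Theta\left(nd+\frac{nrd\,W}{M}\right), \]
where the implied constants are absolute.
\end{theorem}

The main result of~\cite{PSZ} consists of Theorems 1.1--1.4 of that paper, one for each of these regimes:
\begin{itemize}[leftmargin=1.6em, topsep=2pt, itemsep=1pt]
\item \textbf{Case I:} $M=\Omega(dr)$;
\item \textbf{Case II:} $M=o(dr)$ and $g=o(\log M)$;
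\item \textbf{Case III:} $M=o(dr)$, $g=\Omega(\log M)$ and $g=o(\sqrt M)$;
\item \textbf{Case IV:} $M=o(dr)$ and $g=\Omega(\sqrt M)$.
\end{itemize}
Table~\ref{tab:bounds} lists their bounds. Each of them follows by evaluating $W$ in the given regime.

\begin{corollary}[Cases I--IV]\label{cor:cases}
For $n\ge r$, all the bounds in Table~\ref{tab:bounds} hold.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Bounds on $\OPT$. The two bounds marked $\dagger$ assume $d\ge5g$.}
\label{tab:bounds}
\smallskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
\toprule
Case & Upper bound in~\cite{PSZ} & Lower bound in~\cite{PSZ} & From Theorem~\ref{th:main}\\
\midrule
I & $O(nd)$ & $\Omega(nd)$ & $\Theta(nd)$\\
II & $O\Big(\frac{nrd\,(4e^2)^g}{M^{g/(g+1)}}\Big)$ & $\Omega\Big(\frac{nrdg}{M^{g/(g+1)}}\Big)$ & $\Theta\Big(\frac{nrdg}{M^{g/(g+1)}}\Big)$\\
III & $O\Big(\min\Big\{\frac{nrd^2}{M},\frac{nrd}{\sqrt M}\Big\}\Big)$ & $\Omega\Big(\frac{nrdg}{M}\Big)\,^\dagger$ & $\Theta\Big(\frac{nrd}{M}\min\{d,g\}\Big)$\\
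IV & $O\Big(\frac{nrd}{\sqrt M}\Big)$ & $\Omega\Big(\frac{nrd}{\sqrt M}\Big)\,^\dagger$ & $\Theta\Big(\frac{nrd}{M}\min\{d,\sqrt M\}\Big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Parameters and discussion}

The condition $n\ge r$ is part of the setting of~\cite{PSZ}. That paper describes the algorithm with $r=n^{o(1)}$ (its Section~2.2), and uses $n>r$ in the lower bound proof (its Appendix~A.2). Our Appendix~\ref{app:variants} shows that the upper bound holds without this condition, and that the lower bound fails if it is simply dropped.

The only earlier proof that we know of is the one in~\cite{PSZ}. It analyzes four tilings and runs three partition arguments, two of which depend on an estimate with factorials. We replace these with one tiling lemma, one phase argument, and the computation of an average.

Several ingredients are inherited. From~\cite{PSZ} we take the output tiles of shape $\frac Mw\times w$, the grouping of variables, and the idea of counting only monomials with many distinct variables. Cutting a schedule into phases and separating heavy from light rows goes back to Hong and Kung~\cite{HK} (see also~\cite{ITT}), and is also the method of~\cite{PSZ}. Streaming one operand past a resident block is standard in matrix multiplication~\cite{SLLG}; a related step in~\cite[Lemma~3.3]{PSZ} subdivides oversized tiles in a special case. Our classes of monomials are the usual blocks of a symmetric tensor~\cite{SLGK}, which Gelada et al.~\cite{power} use in kernels for polynomial attention. Finally, Ballard, Knight and Rouse~\cite{BKR} obtain the same factor $g/M^{g/(g+1)}$ for a related computation on non-symmetric tensors of order $g+1$. We do not use any result of these papers as a black box.

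\section{Preliminaries}

\subsection{Approximate attention}

The task is to return a matrix $\matAtilde$ that is within $\epsilon$ of $\matA$ in every entry. Alman and Song~\cite{AS} show that if $d=O(\log n)$, the input entries are $o(\sqrt{\log n})$ in magnitude, and $\epsilon=1/\poly(n)$, then the algorithm below achieves this with $r=n^{o(1)}$. We only schedule its operations, so accuracy plays no further role, and we treat $g$ as a free parameter.

\subsection{The algorithm of Alman and Song}

There are $\binom{m+g}{g}$ monomials of degree at most $g$ in $m$ variables. We index the $r$ monomials in $d$ variables by their exponent vectors $\alpha$. For the approximating polynomial $P$ of degree $g$, there are constants $c_\alpha$ with $P(\vecq^\top\veck)=\sum_\alpha c_\alpha\vecq^\alpha\veck^\alpha$. Let $\vecq_i$ and $\veck_i$ be the rows of $\matQ$ and $\matK$, and let $\matVbar$ be $\matV$ with an all-ones column appended. The algorithm computes
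\[ (\matU_1)_{i\alpha}=\vecq_i^\alpha,\qquad (\matU_2)_{i\alpha}=c_\alpha\veck_i^\alpha,\qquad \matH=\matU_2^\top\matVbar,\qquad \matY=\matU_1\matH,\qquad \matAtilde_{ij}=\frac{\matY_{ij}}{\matY_{i,d+1}}, \]
with standard matrix multiplication. We will use the estimates $(a/b)^b\le\binom ab\le(ea/b)^b$.

\subsection{Model of computation}\label{sec:model}

As in~\cite{PSZ}, we play the red-blue pebble game~\cite{HK} on the directed acyclic graph of the computation. Red nodes are values in fast memory, and at most $M$ nodes may be red at a time. Blue nodes are values in slow memory. A \emph{load} adds a red pebble to a blue node, and a \emph{save} adds a blue pebble to a red node; each costs $1$. It is free to delete a pebble, and to \emph{compute} a non-source node whose parents are all red, which makes it red. A node may be computed more than once. The game starts with blue pebbles on the sources, and ends when all sinks are blue.

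The sources are the entries of $\matQ,\matK,\matV$, the sinks are the entries of $\matAtilde$, and constants are built into the operations. Each entry of $\matU_1,\matU_2,\matH,\matY$ is the root of its own \emph{tree} of operations. The tree of a monomial reads the variables that occur in it. The tree of an entry of $\matH$ or $\matY$ consists of its scalar products and partial sums. These trees are disjoint and contain no sources, and only their roots are used elsewhere.

As in the upper bounds of~\cite{PSZ}, a strategy may choose the order of aggregation, that is, the shapes of the trees. We define $\OPT$ as the minimum cost over all shapes and strategies. Our lower bound therefore holds for every fixed choice of shapes. Appendix~\ref{app:variants} covers other conventions.

\section{The I/O Cost of Approximate Attention}

We prove the two halves of Theorem~\ref{th:main} in Sections~\ref{sec:upper} and~\ref{sec:lower}, and deduce Corollary~\ref{cor:cases} in Section~\ref{sec:cases}.

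\subsection{Intuition: two averages}

Suppose that we hold $w$ values from each of about $M/w$ rows of $\matQ$ and $\matY$. Then every entry of $\matH$ that we load can be used about $M/w$ times, which suggests a cost of $nrdw/M$. To achieve this, the $w$ variables that we hold should yield about $M/w$ new monomials before we replace them. Since $w\ge g$ variables yield $\Theta(w/g)^g$ monomials, the balance is at $w\approx g\mu$. We never need more than $d$ variables, and at $w=\sqrt M$ we can afford to load the monomials themselves. This explains the three terms in $W$.

The tiling for Case II in~\cite{PSZ} keeps the part of $\matH$ that belongs to the current variables in fast memory. This restricts the size of the \emph{largest} class of monomials. If we instead read $\matH$ one entry at a time, only the \emph{average} class size matters. We can then enlarge $w$ by a constant factor, which cancels all losses that are exponential in $g$.

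For the lower bound, we need many monomials to have many distinct variables. This also follows from an average: a uniformly random monomial has $dg/(d+g)$ distinct variables in expectation.

\subsection{Upper bound}\label{sec:upper}

With three red pebbles, each monomial can be evaluated at cost $O(d)$, and each remaining operation at cost $O(1)$. The total is $O(nrd)$, which suffices when $M<16$. We now assume $M\ge16$.

We will partition the monomials into classes. For a class and a row of $\matU_1$ or $\matU_2$, the \emph{generators} are values in slow memory from which we obtain the entries of this class in this row. They are either all the variables that occur in the class, or the entries themselves.

\begin{keylemma}\label{lem:tiling}
Let $1\le w\le\min\{d,\sqrt M\}$ be an integer. If there are $N$ classes, each with at most $w$ generators per row, then $\matAtilde$ can be computed at cost $O\big(ndN+\frac{nrdw}{M}\big)$.
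\end{keylemma}

\begin{proof}
Let $h=\lfloor\frac{M}{4w}\rfloor$. Since $\frac{M}{4w}\ge1$, we have $h\ge\frac{M}{8w}$. Cut $\matVbar$ and $\matY$ into $\lceil\frac{d+1}{w}\rceil\le\frac{2d}{w}$ strips of at most $w$ columns, and cut each strip into $\lceil\frac nh\rceil$ tiles of at most $h$ rows. Given $\matH$, we accumulate a tile $I\times J$ of $\matY$ in fast memory as follows, and then save it.
\begin{quote}
For each class in turn, load its generators for the rows in $I$, replacing the previous ones. Then, for each $\alpha$ in the class and each $j\in J$: load $\matH_{\alpha j}$, add $(\matU_1)_{i\alpha}\matH_{\alpha j}$ to $\matY_{ij}$ for every $i\in I$, and discard $\matH_{\alpha j}$.
\end{quote}
Here $(\matU_1)_{i\alpha}$ is obtained from the generators whenever it is needed. The matrix $\matH$ is computed beforehand by the same loop. In that pass we hold a tile of $\matVbar$; the inner step loads the running sum of $\matH_{\alpha j}$ (if there is one), adds $(\matU_2)_{i\alpha}\matVbar_{ij}$ to it for every $i\in I$, and saves it.

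The tile and the generators take at most $2hw\le M/2$ red pebbles, and five more suffice for temporary values. In each pass, a strip costs at most $nw$ for its tiles, $nwN$ for generators, and $2rw\lceil n/h\rceil$ for entries of $\matH$. The final divisions cost $O(nd)$. The total is $O(ndN+nrd/h+rd)$, and $rd\le nd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, upper bound]
Let $s=\lceil3\mu\rceil$ and $w=\min\{d,\ gs,\ \lfloor\sqrt M\rfloor\}$, so that $w\le4W$. By Key Lemma~\ref{lem:tiling}, it suffices to find a partition with $N=O(1+rw/M)$ whose generators can be prepared at cost $O(ndN)$.
\begin{enumerate}[label=(\alph*), leftmargin=2em, topsep=3pt, itemsep=3pt]
\item If $w=d$, use a single class, generated by all $d$ variables.

\item If $w=gs$, split the variables into $m=\lceil d/s\rceil$ groups of size at most $s$. Put two monomials in the same class if they become equal when the variables within each group are identified. A class involves at most $g$ groups, and hence at most $w$ variables. The classes correspond to the monomials of degree at most $g$ in $m$ variables. Since $1\le g\le d/s$, we have $m+g\le3d/s$, and so
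\[ \frac Nr=\frac{\binom{m+g}{g}}{\binom{d+g}{g}}=\prod_{l=1}^g\frac{m+l}{d+l}\le\Big(\frac3s\Big)^g\le\frac1{\mu^g}=\frac\mu M\le\frac wM . \]

\item If $w=\lfloor\sqrt M\rfloor$, use any $N=\lceil r/w\rceil\le1+4rw/M$ classes of at most $w$ monomials, and let the entries be their own generators. To prepare one class in one row, keep its running products in fast memory, read the $d$ variables one at a time, and save the results. This costs at most $d+w\le2d$, which is $O(ndN)$ in total. \qedhere
\end{enumerate}
\end{proof}

\subsection{Lower bound}\label{sec:lower}

Let $\kappa=\min\{d,g\}$ and $t=W/32$; the threshold $t$ need not be an integer. Call a monomial \emph{wide} if it has more than $\kappa/4$ distinct variables.

\begin{lemma}\label{lem:wide}
At least $r/3$ monomials are wide. From any set of at most $t$ variables, one can form at most $M/t$ wide monomials.
\end{lemma}

\begin{proof}
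A given variable divides $\binom{d+g-1}{g-1}=\frac{g}{d+g}\,r$ monomials. Hence the average number of distinct variables in a monomial is $\frac{dg}{d+g}\ge\frac\kappa2$, while the maximum is $\kappa$. The fraction $p$ of wide monomials thus satisfies $p\kappa+(1-p)\frac\kappa4\ge\frac\kappa2$, which gives $p\ge\frac13$.

If at most $t$ variables can form a wide monomial at all, then $\kappa<4t$. As $4t<d$, this means $g<4t$. Using $t\le g\mu/32$ and $5e<16$, the number of all monomials in these variables is then at most
\[ \Big(\frac{e(t+g)}{g}\Big)^g\le\Big(\frac{5et}{g}\Big)^g\le\Big(\frac\mu2\Big)^g=\frac{M}{2^g\mu}\le\frac{M}{g\mu}\le\frac Mt. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, lower bound]
We only consider the columns $j\le d$ of $\matH$ and $\matY$. Call a scalar product $(\matU_1)_{i\alpha}\matH_{\alpha j}$ wide if $\alpha$ is wide. There are at least $nrd/3$ wide products, and each of them must be computed.

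Among the optimal strategies, take one with the fewest compute steps. Cut it into at most $\OPT/M+1$ consecutive \emph{phases}, each with at most $M$ loads and saves. Fix a phase, and let $S$ be the set of nodes that are red at its start or are loaded during it. Then $|S|\le2M$. Call a node \emph{active} if it is red at some time in the phase. An active node outside $S$ was computed in the phase, so it is not a source, and all its parents are active. Walking back from the root of a tree, we obtain:
\begin{equation}\label{eq:tree}
\text{if the root of a tree is active, then $S$ meets the tree or contains every source it reads.}
\end{equation}

\emph{At most $2M$ entries of $\matH$ are active.} If $S$ contains all of column $j$ of $\matV$, charge the $r\le n$ entries in column $j$ of $\matH$ to distinct nodes of that column. Otherwise, by~\eqref{eq:tree}, each active $\matH_{\alpha j}$ can be charged to a node of $S$ in its own tree. No node of $S$ is charged twice.

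\emph{The phase computes products for at most $2M$ entries of $\matY$.} Let $T_{ij}$ be the tree of $\matY_{ij}$ together with the sink $\matAtilde_{ij}$. These sets are disjoint, and no edge leaves any of them. If the phase computes a node of $T_{ij}$, then it also saves a node of $T_{ij}$ or ends with a red pebble there; otherwise its compute steps in $T_{ij}$ could be omitted. Each of these two alternatives holds for at most $M$ pairs $(i,j)$.

Now let $x_i$ be the number of nodes of $S$ in row $i$ of $\matQ$ or in the trees of row $i$ of $\matU_1$, so that $\sum_ix_i\le2M$. We count the wide products computed in the phase.
\begin{itemize}[leftmargin=1.6em, topsep=3pt, itemsep=3pt]
\item At most $2M/t$ rows have $x_i>t$. Each has at most one product per active entry of $\matH$. These rows contribute at most $4M^2/t$ products.
\item Consider a row with $x_i\le t$. By~\eqref{eq:tree}, an active entry of $\matU_1$ in this row has a node of $S$ in its tree, or has all its variables in $S$. By Lemma~\ref{lem:wide} and $t^2\le M$, the row has at most $t+M/t\le2M/t$ active wide entries. So each entry of $\matY$ in such a row receives at most $2M/t$ wide products, and these rows also contribute at most $4M^2/t$.
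\end{itemize}
Summing over the phases gives $\big(\frac{\OPT}{M}+1\big)\cdot\frac{8M^2}{t}\ge\frac{nrd}{3}$, that is,
\[ \OPT+M\ge\frac{nrd\,W}{768\,M}. \]
We also have $\OPT\ge nd$, because the output must be saved. If $M\le nd$, then $2\cdot\OPT\ge\OPT+M$, and the theorem follows. If $M>nd$, then $rW\le nd<M$, so $nd$ is the larger term in the theorem, and $\OPT\ge nd$ suffices.
\end{proof}

\subsection{Cases I--IV: proof of Corollary~\ref{cor:cases}}\label{sec:cases}

In Case I, we have $rW/M\le rd/M=O(1)$, and hence $\OPT=\Theta(nd)$.

In the other cases we may assume $M\le dr$. This implies $\sqrt M\le r$, because $d\le r$. It also implies $\mu^g\le gr$, because $r\ge(d/g)^g$ gives $dr\le gr^{1+1/g}\le(gr)^{(g+1)/g}$. Thus each of $rd$, $r\sqrt M$ and $rg\mu$ is at least $M$. It follows that $rW\ge M$, and $\OPT=\Theta(nrdW/M)$.

In Case II, we claim that $W=\Theta(g\mu)$. First, $g\mu=\sqrt M$ for $g=1$, and $g\mu\le gM^{1/3}=O(\sqrt M)$ for $g\ge2$. Second,
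\[ \mu^{g+1}=M\le dr\le g\cdot\Big(\frac{e(d+g)}{g}\Big)^{g+1}\le\Big(\frac{2e(d+g)}{g}\Big)^{g+1}, \]
so $g(\mu-2e)\le2ed$. Since $g=o(\log M)$ means $\mu\to\infty$, we get $g\mu=O(d)$. This proves the claim, and $\OPT=\Theta(nrdg/M^{g/(g+1)})$.

In Cases III and IV, we have $g=\Omega(\log M)$, so $\mu=\Theta(1)$ and $W=\Theta(\min\{d,\sqrt M,g\})$. This is $\Theta(\min\{d,g\})$ in Case III and $\Theta(\min\{d,\sqrt M\})$ in Case IV.

This establishes the last column of Table~\ref{tab:bounds}. The upper bounds of~\cite{PSZ} follow since $g\le(4e^2)^g$ and $W\le\min\{d,\sqrt M\}$. The two marked lower bounds follow as soon as $d\ge g$. \qed

\section{Discussion and Conclusion}

A single quantity $W$ determines the I/O cost of the Alman--Song algorithm up to a constant factor. The four regimes of~\cite{PSZ} appear only when this quantity is evaluated.

The scope of the bounds is the same as in~\cite{PSZ}. The upper bound applies to the approximate attention problem itself, and so does the bound $\Omega(nd)$, which only counts outputs. The term $\Omega(nrdW/M)$ is specific to the graph in Section~\ref{sec:model}. It does not cover algorithms that share partial products between different monomials, or that use fast matrix multiplication. The model also treats the recomputation of monomials as free, so an implementation would have to weigh the saved transfers against the extra arithmetic.

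\appendix

\section{Discussion on model variants}\label{app:variants}

The proof of Theorem~\ref{th:main} does not depend on these remarks. They relate it to other readings of the model in~\cite{PSZ}.

\paragraph{Monomials as single nodes.}
One may require each monomial to be computed in one step from all its variables. Our lower bound already covers this tree shape. A pebbling then exists only if $M>\min\{d,g\}$, and under this condition only the preparation step in (c) has to change. Write the monomials as non-decreasing words of length $g$ over $\{0,\dots,d\}$, where $0$ stands for the factor $1$, and list them in lexicographic order. Each word arises from the previous one by replacing a suffix with copies of a single letter, so it has at most one new variable. Keeping only the variables of the current monomial in fast memory, we can compute and save a whole row at cost at most $2r\le2Nd$, as required.

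\paragraph{Partial computations.}
In the game of~\cite{PSY}, a node absorbs its operands one at a time, and there are no trees. Our strategies have this form, provided that monomials may be recomputed, as they are in~\cite{PSZ}. Conversely, a strategy in the one-shot game of~\cite{PSY} fixes an order of the operands at every node. Use these orders to shape the trees as chains, and represent an unfinished node that has absorbed only one operand by that operand itself. This gives a strategy in our game with at most $M+1$ red pebbles and no larger cost, so the lower bound carries over.

\paragraph{Short sequences.}
The upper bound used $n\ge r$ only to absorb the term $rd$ in Key Lemma~\ref{lem:tiling}. If $n\ge\frac{M}{8w}$, then this term is $O(nrdw/M)$ anyway. Otherwise, each strip is a single tile, and the tiles and generators of both passes together take at most $4nw<M/2$ red pebbles. We can then run the two passes together, and use each $\matH_{\alpha j}$ as soon as it is computed, without ever moving it. Hence the upper bounds hold for every $n$.

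The lower bound does need some condition on $n$. For $n=1$, $g=2$ and $M=5d$ with $d$ large, the inputs and $\matY$ fit into fast memory together, so the cost is $O(d)$. The formula for Case II would give $\Omega(d^{7/3})$.

\end{document}
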